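# Distribution-Free Testing Lower Bounds for Every Class That Contains the Basic Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Glasner and Servedio showed that a distribution-free tester needs $\Omega((n/\log n)^{1/5})$ oracle calls to distinguish monotone conjunctions over $\{0,1\}^n$ from functions that are $1/6$-far from all decision lists. Chen and Xie later found the optimal exponent, $1/3$. We show that the problem stays hard when decision lists are replaced by an *arbitrary* class and the distance is raised to almost $1/2$. For every class $C$ of VC dimension $d$ that contains the monotone conjunctions, $\Omega((n/\log(d/\delta))^{1/3})$ calls are needed to distinguish monotone conjunctions from functions that are $(1/2-\delta)$-far from $C$. A new tester shows that, for constant $\delta$, this tradeoff is optimal up to a constant factor for all $d$ between a fixed polynomial in $n$ and $2^n$. We also prove bounds of the same kind for classes containing the decision lists ($\tilde\Omega(\sqrt{n/\log d})$ calls) and the linear threshold functions ($\Omega(n)$ calls, even when $d=2^{0.99n}$).

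**Key words and phrases:** property testing, distribution-free testing, VC dimension, conjunction, decision list, linear threshold function

## 1 Introduction

A property tester inspects a few values of an unknown function and decides whether the function belongs to a given class or is far from it. When distance is measured under the uniform distribution, conjunctions [16], decision lists [7] and linear threshold functions [14] can all be tested with a number of queries that does not depend on the number $n$ of variables.

**Distribution-free property testing.** In the model of Goldreich, Goldwasser and Ron [10], distance is measured under an unknown distribution $\mathcal D$. The tester may sample from $\mathcal D$ and may query the function anywhere. For constant distance, proper learning gives $O(n)$-call testers for the three classes above.

Glasner and Servedio [9] proved that $\Omega((n/\log n)^{1/5})$ calls are needed to distinguish monotone conjunctions from functions $1/6$-far from every decision list. With a second construction they obtained the same bound for testing linear threshold functions. Later work established the following, for sufficiently small constant distance.

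- For conjunctions, Dolev and Ron [8] gave an $\tilde O(\sqrt n)$-call tester. Chen and Xie [6] gave an $\tilde O(n^{1/3})$-call tester and an $\Omega(n^{1/3}/\log^3 n)$ lower bound, which they extended to decision lists and linear threshold functions.
- For decision lists, Chen, Fei and Patel [3] proved the bounds $\tilde\Omega(\sqrt n)$ and $\tilde O(n^{11/12})$.
- For linear threshold functions, Chen and Patel [5] proved an $\tilde\Omega(n)$ bound, extending a bound of Blais, Ferreira Pinto and Harms [1] for testers that only draw samples. For such testers, Chen, Ferreira Pinto, Harms, Patel and Servedio [4] recently obtained $\Omega(n)$.

The complexity of testing is not monotone under inclusion of classes, so these bounds do not automatically pass to larger classes. For example, the hard distributions of [9, 6] are supported on $O(n)$ points. Their no-instances are therefore at distance zero from DNF formulas with $O(n)$ terms. Extending the lower bounds to richer classes was posed as a problem in [9].

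**This work.** The main theorem of [9] involves two classes, one to accept and a larger one to measure distance from. (Kearns and Ron [12] also studied relaxations of this type.) For $A\subseteq C$, an *$(A,C,\varepsilon)$-tester* must accept functions in $A$ and reject functions that are $\varepsilon$-far from $C$. The task gets easier as $C$ or $\varepsilon$ grows, and a lower bound for it applies to testing every class between $A$ and $C$.

We write MCONJ, DL and LTF for monotone conjunctions, decision lists and linear threshold functions. Below, $c>0$ is an absolute constant and $0<\delta<1/2$ is arbitrary. All lower bounds hold for adaptive testers with two-sided error. Our main result is:

**Theorem 1.1.** *Let $C\supseteq\mathrm{MCONJ}$ be any class of VC dimension at most $d$. Every $(\mathrm{MCONJ},C,1/2-\delta)$-tester makes at least $\lfloor c\,(n/\log(d/\delta))^{1/3}\rfloor$ oracle calls.*

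For instance, $\Omega((n/\log n)^{1/3})$ calls are needed to tell a monotone conjunction from a function that no circuit of size $n^{100}$ predicts with advantage more than $n^{-100}$. The bound remains polynomial for circuits of size $2^{n^{0.99}}$. Theorem 1.1 also gives $\Omega((n/\log(ns))^{1/3})$ for testing $s$-term DNF formulas, one of the cases raised in [9].

The dependence on both $n$ and $d$ is the best possible:

**Theorem 1.2.** *For every $\varepsilon\in(0,1/2)$ there is a constant $K$ with the following property. If $n\ge2$ and $n^K\le d\le 2^n$, then some class $C\supseteq\mathrm{MCONJ}$ of VC dimension at most $d$ has a $(\mathrm{MCONJ},C,\varepsilon)$-tester that makes at most $K(n/\log d)^{1/3}$ oracle calls and never rejects a monotone conjunction.*

Thus, for every fixed distance below $1/2$, the least cost over all classes of VC dimension at most $d$ is $\Theta((n/\log d)^{1/3})$, up to an additive constant. When the tester must accept more functions, we obtain larger bounds.

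**Theorem 1.3.** *Let $C\supseteq\mathrm{DL}$ have VC dimension at most $d$. Every $(\mathrm{DL},C,1/2-\delta)$-tester makes at least $\lfloor c\,(n/(\log n\cdot\log(d/\delta)))^{1/2}\rfloor$ oracle calls.*

**Theorem 1.4.** *Let $C\supseteq\mathrm{LTF}$ have VC dimension at most $d$. Every $(\mathrm{LTF},C,1/2-\delta)$-tester makes at least $\lfloor\min\{cn,\ n-\log(d/\delta^2)-8\log n\}\rfloor$ oracle calls.*

Theorem 1.3 has the same exponent as the lower bound of [3]; the gain is in the class and the distance. Theorem 1.4 also removes the logarithmic loss in [5]. For constant $\delta$ and $d\le2^{0.99n}$ it matches the $O(n)$ upper bound from learning. It covers, among other classes, polynomial threshold functions of constant degree and intersections of polynomially many halfspaces.

**Our approach.** To be far from an arbitrary class, a no-instance must look like a random labeling of more than $d$ points. Yet it must answer queries like a simple function.

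For Theorem 1.1 we take from [9] the idea of hiding one relevant variable among the zeros of each sample, and of discouraging exploration with a long conjunction. From [6] we take the idea of building samples out of shared blocks. In those constructions each hidden variable serves only a constant number of support points. In ours it may serve exponentially many, with unrelated labels. Each of these points has a random *address*, which lists its blocks, and the function answers a query by trying to recognize an address in it. Addresses of length $O(\log(d/\delta))$ prevent false recognitions. Stacking copies of the construction gives Theorem 1.3.

The tester of Theorem 1.2 adapts the two-stage test of [6] and the binary search of [8] to groups of about $\log d$ variables. The main new step is a compression argument, which shows that any function passing the test is close to one with a $d$-bit description.

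For Theorem 1.4 we use the "lock and key" distributions and the shift coupling of [4], in a Gaussian form. To handle queries we follow the plan of [5], which is to confine the instance to a thin slab that the tester cannot hit. We do so with an exponentially large key and a robust version of Odlyzko's theorem [15] on spans of random sign vectors.

**Organization.** Section 2 contains definitions. Section 3 proves Theorems 1.1 and 1.3, Section 4 proves Theorem 1.2, and Section 5 proves Theorem 1.4. Auxiliary parameters are local to each of these sections.

## 2 Preliminaries

**Definition 2.1.** For a distribution $\mathcal D$ on $\{0,1\}^n$, let $\mathrm{dist}_{\mathcal D}(f,g)=\Pr_{x\sim\mathcal D}[f(x)\ne g(x)]$. The function $f$ is *$\varepsilon$-far* from $C$ if $\mathrm{dist}_{\mathcal D}(f,g)\ge\varepsilon$ for all $g\in C$.

**Definition 2.2.** An *$(A,C,\varepsilon)$-tester* is a randomized algorithm with two oracles. One returns $f(x)$ on a query $x$, and the other returns $(x,f(x))$ for a fresh draw $x\sim\mathcal D$. For all $f$ and $\mathcal D$, the tester accepts with probability at least $2/3$ if $f\in A$, and with probability at most $1/3$ if $f$ is $\varepsilon$-far from $C$ under $\mathcal D$.

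**Notation and terminology.** Logarithms are to base 2. In Sections 3 and 4 we identify a string with its set of zero coordinates, so functions are defined on subsets of $[n]$.

**The classes we consider.** A monotone conjunction is an AND of unnegated variables. In set notation, it has the form "$f(S)=1$ iff $S\cap\Lambda=\emptyset$" for some $\Lambda\subseteq[n]$. A decision list scans a sequence of literals and outputs the bit attached to the first true one, or a default bit if none is true. A linear threshold function is the indicator of a halfspace. The VC dimension of a class is the largest size of a set on which it realizes all labelings. Any class containing MCONJ has VC dimension at least $n$.

We use the following standard fact to show that functions are far from a class.

**Lemma 2.3.** *Let $C$ have VC dimension at most $d$, where $d\ge1$, and let $N\ge 2nd/\delta^2$. Suppose that $N$ labeled points are chosen independently, and that every fixed function mislabels half of them in expectation. With probability at least $1-2^{-n}$, every function in $C$ mislabels at least a $1/2-\delta$ fraction of them.*

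*Proof.* Sauer's lemma gives $|C|\le(2^n+1)^d\le2^{2nd}$. By Hoeffding's inequality, each function violates the conclusion with probability at most $e^{-2\delta^2N}\le e^{-4nd}$. □

## 3 The lower bound for monotone conjunctions and decision lists

Fix $d\ge n$ and $\delta$, and put
$$M=\lceil nd/\delta^2\rceil,\qquad k=\lceil4\log M\rceil=O(\log(d/\delta)).$$

**Theorem 3.1.** *There is an absolute constant $c_0>0$ such that the following holds. Let $1\le s\le q$ be integers with $s=q$ or $s\ge12\log n$. Let $h=\lceil q/s\rceil$, and suppose that $qs^2hk\le c_0n$. Then there are distributions **YES** and **NO** over (function, distribution) pairs such that:*

1. *Every function drawn from **YES** is a decision list, and is a monotone conjunction if $h=1$.*
2. *For each class $C$ of VC dimension at most $d$, a pair drawn from **NO** is $(1/2-\delta)$-far from $C$ with probability at least $0.99$.*

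*Moreover, for any algorithm making at most $q$ draws and $q$ queries, the acceptance probabilities under **YES** and **NO** differ by at most $1/4$.*

*Proof of Theorems 1.1 and 1.3.* For a tester, the two acceptance probabilities differ by at least $1/3-0.01>1/4$. Let $q$ be the claimed lower bound; we may assume $q\ge1$.

For Theorem 1.1 take $s=q$. Then $h=1$ and $qs^2hk=q^3k$. For Theorem 1.3 take $s=\min\{q,\lceil12\log n\rceil\}$. Then $h\le2q/s$ and $qs^2hk=O(q^2k\log n)$. In both cases Theorem 3.1 applies if $c$ is small enough. □

### 3.1 The two distributions

Set
$$L=2^{15}s,\qquad b=\lfloor n/(36hkL)\rfloor,\qquad p=kLb.$$
Call a quantity *negligible* if it is $O(c_0)$, with an absolute implied constant. The hypothesis of Theorem 3.1 makes both $1/n$ and $qs/b$ negligible. We will also use $h,s\le q\le n$, $M\ge n^2$ and $2^k\ge M^4$.

#### 3.1.1 The common layout

Choose the following partition of $[n]$ uniformly at random. There are $h$ *levels* $V_1,\dots,V_h$, each of size $3p\le n/(12h)$. The remaining variables, at least $11n/12$ of them, are *guards*. Level $j$ consists of $2p$ *keys* and of $kL$ *blocks* $B_{j,r,\ell}$ of size $b$, where $r\in[k]$ and $\ell\in[L]$.

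An *address* is a vector $a\in[L]^k$. An *entry* of level $j$ is a pair $(\alpha,a)$, where $\alpha$ is a key of that level and $a$ is an address. It represents the set
$$X(\alpha,a)=\{\alpha\}\cup B_{j,1,a_1}\cup\dots\cup B_{j,k,a_k}.$$
Within level $j$, a set $S$ is *narrow* if it meets at most $4sk$ blocks. It *matches* $a$ if it meets at least $k/8$ of the blocks $B_{j,r,a_r}$. The *first level* of a nonempty guard-free set is the least $j$ for which it meets $V_j$.

**Claim 3.2.** *A fixed narrow set matches a uniformly random address with probability at most $2^{-k}$.*

*Proof.* The number of blocks of the address that the set meets is a sum of independent indicators, with mean at most $4sk/L=2^{-13}k$. By the Chernoff bound, it reaches $k/8$ with probability at most $(e2^{-10})^{k/8}\le2^{-k}$. □

#### 3.1.2 The YES distribution

- Draw a layout. In each level $j$, choose a random set $\Lambda_j^{\rm yes}$ of $p-s$ keys. These are *live*, and the other $p+s$ keys are *dead*.
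- Put $g(\emptyset)=1$, and put $g(S)=0$ if $S$ contains a guard. Otherwise let $j$ be the first level of $S$, and put $g(S)=1$ iff $S\cap\Lambda_j^{\rm yes}=\emptyset$.
- To sample from $\mathcal D_g$, choose $j\in[h]$, $y\in\{0,1\}$ and an address $a$ uniformly. Choose a uniform key $\alpha$ of level $j$, dead if $y=1$ and live if $y=0$. Output $X(\alpha,a)$, whose label is $y$.

The function $g$ is a decision list. It looks for a zero among the guards, then in $\Lambda^{\rm yes}_1$, then in the rest of $V_1$, then in $\Lambda^{\rm yes}_2$, and so on. If $h=1$, it is the conjunction of the guards and the live keys. This proves property (1).

#### 3.1.3 The NO distribution

- Draw a layout. In each level $j$, choose a random set $\Lambda_j^{\rm no}$ of $p$ live keys.
- In each level, draw $M$ *positive* entries and $M$ *negative* entries, independently and uniformly from $\Lambda_j^{\rm no}\times[L]^k$. A sample from $\mathcal D_f$ is the set represented by a uniformly chosen one of these $2hM$ entries.
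- Say that $S$ *excuses* a key $\alpha\in\Lambda_j^{\rm no}$ if $S$ is narrow in level $j$ and there is a positive entry $(\alpha,a)$ such that $S$ matches $a$.
- Put $f(\emptyset)=1$, and put $f(S)=0$ if $S$ contains a guard. Otherwise let $j$ be the first level of $S$, and put $f(S)=1$ iff $S$ excuses every key in $S\cap\Lambda_j^{\rm no}$.

The next lemma gives property (2).

**Lemma 3.3.** *Fix $C$ of VC dimension at most $d$. Except with negligible probability, $f$ is $1$ on all positive entries, is $0$ on all negative entries, and is $(1/2-\delta)$-far from $C$ under $\mathcal D_f$.*

*Proof.* The set of a positive entry excuses its only key. The set of a negative entry can excuse its key only by matching the address of a positive entry of the same level. By Claim 3.2, this happens for some negative entry with probability at most $hM^2 2^{-k}\le1/n$.

Now condition on the layout and the live keys. In each level the positive and negative entries have the same distribution, so a fixed function mislabels half of the entries in expectation. Apply Lemma 2.3 with $N=2hM$. □

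### 3.2 The idea

Take a no-instance and declare the keys of the positive samples dead. This produces a yes-instance with the same samples. The two functions can disagree on a query in only three ways.

First, a guard-free query may fail to be narrow. This requires the tester to find many variables outside its samples while avoiding the guards. Second, the query may match the address of a positive entry that was never sampled, which is unlikely by Claim 3.2. Third, it may contain the key of a positive sample without matching that sample's address. A query that takes many variables unique to that sample will match the address, and a query that takes few will probably miss the key.

### 3.3 Proof of Theorem 3.1

We replace the sampling oracle by a *table*. For each level and each sign (positive or negative), the table holds $s$ independent samples conditioned on that level and sign. The algorithm sees the sets, with their levels and signs, but is not told their keys or addresses.

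To simulate a draw, the algorithm picks a level and a sign uniformly and takes the next unused set of that kind. By Lemma 3.3, the signs are the true labels except with negligible probability. If $s=q$, the table cannot run out. Otherwise each kind is requested at most $s/2$ times in expectation, so the table runs out with probability at most $2he^{-s/6}\le2/n$.

It therefore suffices to consider a deterministic algorithm $T$ that receives the table and then makes $q$ queries.

#### 3.3.1 Clean tables can be coupled

A table is *clean* if its $2hs$ keys are distinct. Under either distribution this fails with probability $O(hs^2/p+hs^2/M)=O(qs/b+1/n)$, which is negligible. From now on we condition both experiments on a clean table.

**Claim 3.4.** *The two conditioned experiments can be coupled so that they share the layout and the table, and $\Lambda_j^{\rm yes}$ is $\Lambda_j^{\rm no}$ with the keys of the positive table entries removed. The table addresses are independent and uniform. The addresses of the **NO** entries outside the table are uniform and independent of the whole **YES** experiment.*

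*Proof.* A clean table in the no-case uses distinct positions in the lists of entries. Given these positions, cleanliness constrains only the keys found there. So all addresses remain independent and uniform.

In either experiment, the layout, the live keys and the table keys can be generated by a single uniformly random partition, independent of the addresses. It divides the keys of each level into $s$ ordered positive table keys, $s$ ordered negative table keys, $p-2s$ further live keys and $p$ further dead keys. The only difference is that the positive table keys are dead in the yes-case and live in the no-case. Use the same partition and the same table addresses for both, and then draw the remaining **NO** entries. □

Let $S_1,\dots,S_q$ be the queries that $T$ makes when it is answered by $g$. We will show that $f$ and $g$ agree on all of them, except with negligible probability.

#### 3.3.2 Eliminating wide queries

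**Lemma 3.5.** *Except with probability $h2^{-k}$, every guard-free $S_i$ is narrow in every level.*

*Proof.* This statement concerns only the yes-case. The *role* of a variable says whether it is a guard, a member of a particular block, or a live or dead key of a particular level. Reveal the table and the roles of all variables in its sets. The remaining roles are then arranged uniformly at random among the remaining variables.

Answer each query as follows. If it contains a guard that is already revealed, answer $0$. Otherwise reveal its unknown variables one at a time, until a guard appears or none are left. This determines the answer and reveals at most one new guard. After the last query, reveal all other variables. Although variables are selected adaptively, their roles appear in uniformly random order.

Fix $j$, and consider the subsequence formed by the guards and the members of $V_j$. The latter make up at most a $1/(11h)$ fraction of it. If $sk$ members of $V_j$ are revealed during the queries, then at least $sk$ of the first $sk+q$ terms lie in $V_j$. Since $q\le sh$, the probability of this is at most
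$$\binom{sk+q}{sk}(11h)^{-sk}\le\Big(\frac{2eh}{11h}\Big)^{sk}\le2^{-k}.$$

Suppose it happens for no $j$. Every variable of a guard-free query either lies in a table set or is revealed during the queries. Such a query therefore meets at most $2sk+sk$ blocks of each level. □

#### 3.3.3 Bounding the probability of a disagreement

Call the table *crowded* if the address of some positive table entry is matched by the union of the other table sets of its level. This event depends only on the table addresses. Each such union is narrow, so by Claim 3.2 the table is crowded with probability at most $hs2^{-k}$.

**Lemma 3.6.** *For each $i$, the probability that the table is not crowded, $S_i$ is narrow in every level, and $f(S_i)\ne g(S_i)$ is at most $(M+s)2^{-k}+2s/b$.*

*Proof.* Let the *view* consist of the table sets, the sets $V_j$ and the sets $\Lambda_j^{\rm yes}$. It determines $g$, and hence also $S=S_i$. The functions agree if $S$ is empty or contains a guard, so assume that $S$ has a first level $j$.

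*The case $g(S)=0$, $f(S)=1$.* Here $S$ contains and excuses some $\alpha\in\Lambda_j^{\rm yes}$. No positive table entry has key $\alpha$. So $S$ is narrow and matches the address of a positive entry of level $j$ outside the table. By Claims 3.2 and 3.4, this has probability at most $M2^{-k}$.

*The case $g(S)=1$, $f(S)=0$.* Every key in $S\cap\Lambda_j^{\rm no}$ now belongs to a positive table entry. Since $S$ is narrow, one of the $s$ positive table entries $(\alpha,a)$ of level $j$ satisfies
$$\alpha\in S\quad\text{and}\quad S\text{ does not match }a.\tag{3.1}$$

Condition on the view and on table addresses that are not crowded, and fix one of these $s$ entries. Let $U$ be the set of variables that lie in its set and in no other table set. The view determines $U$, which consists of $\alpha$ and of $k'>7k/8$ blocks. Since $U\subseteq V_j\setminus\Lambda_j^{\rm yes}$, permuting the variables of $U$ changes neither the view nor the addresses. The division of $U$ into $\alpha$ and $k'$ blocks is therefore still uniformly random.

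If $|S\cap U|\le k$, then $\Pr[\alpha\in S]\le k/(k'b)\le2/b$.

If $|S\cap U|>k$, condition also on $\alpha$, and fix $k$ elements of $(S\cap U)\setminus\{\alpha\}$. For (3.1) to hold, they must all lie in some collection of fewer than $k/8$ of the $k'$ blocks. There are at most $2^k$ collections, and each contains all $k$ elements with probability at most $7^{-k}$.

So (3.1) has probability at most $2/b+2^{-k}$. A union bound over the $s$ entries finishes the proof. □

#### 3.3.4 Putting the pieces together

By Lemmas 3.5 and 3.6, the probability that $f(S_i)\ne g(S_i)$ for some $i$ is at most
$$h2^{-k}+hs2^{-k}+q(M+s)2^{-k}+2qs/b,$$
which is negligible. When there is no such $i$, the two executions of $T$ are identical. Adding the negligible losses from using a table and conditioning on cleanliness, the acceptance probabilities differ by $O(c_0)$. Taking $c_0$ small proves Theorem 3.1. □

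## 4 A matching upper bound

Fix $\varepsilon\in(0,1/2)$ and an integer $1\le t\le n$. We prove the following.

**Theorem 4.1.** *There is a class $C_t\supseteq\mathrm{MCONJ}$ with $\log|C_t|\le n^5K_1^t$, where $K_1\ge2$ depends only on $\varepsilon$, that has a $(\mathrm{MCONJ},C_t,\varepsilon)$-tester making $O((n/t)^{1/3}/\varepsilon^3)$ oracle calls. The tester never rejects a monotone conjunction.*

Theorem 1.2 follows by taking $t=\lfloor\log d/(2\log K_1)\rfloor$. If $K$ is large, then $1\le t\le n$ and $n^5\le\sqrt d$, so the VC dimension is at most $\log|C_t|\le d$.

### 4.1 The tester

Partition $[n]$ into $N=\lceil n/t\rceil$ fixed *groups* $G_1,\dots,G_N$ of size at most $t$, and let $s=\lceil N^{1/3}\rceil$. For a tuple $J$ of indices, let $G_J$ be the union of the corresponding groups, and put
$$F(S,J)=1-f(S\cap G_J).$$
Let $\mathcal D^+$ be $\mathcal D$ conditioned on $f=1$. We write $E$ and $E'$ for unions of $s$ and $s-1$ independent draws from $\mathcal D^+$, respectively. We write $J$ and $J'$ for uniform elements of $[N]^s$ and $[N]^{s-1}$.

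One *round* of the tester has two steps.

1. Draw $E$. For $s$ independent choices of $J$, reject if $F(E,J)=1$.
2. Draw $X\sim\mathcal D$. If $f(X)=0$, find an index $j(X)$ by binary search. That is, start from $[N]$ and repeatedly halve the current index set, keeping the first half $H$ if $f(X\cap G_H)=0$ and the second half otherwise. Then draw fresh $E,E',J'$. Reject if $F(E,(j(X),J'))=1$ or $F(X\cup E',(j(X),J'))=0$.

If $f$ is a monotone conjunction, then $E$ contains none of its variables, while $X\cap G_{j(X)}$ contains one. So no round rejects.

The tester runs $O(1/\varepsilon^2)$ independent rounds and accepts if none rejects. It obtains draws from $\mathcal D^+$ by discarding negative samples. If this uses more than $10/\varepsilon$ times the maximum number of positive draws required, it stops and accepts. As $\log N=O(s)$, the total cost is $O(s/\varepsilon^3)$.

### 4.2 Proof of Theorem 4.1

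Define
$$p(X,j)=\mathbb E_{E',J'}\,F(X\cup E',(j,J')),\qquad \pi(j)=\mathbb E_{E,J'}\,F(E,(j,J')).$$
Call $j$ *light* if $\pi(j)<1/32$. The *score* of $X$ is the maximum of $p(X,j)$ over light $j$, or $0$ if no index is light. We show first that the score predicts any function that passes the test, and then that this prediction can be compressed.

#### 4.2.1 The score predicts the label

**Claim 4.2.** *Let $\Phi$ be a symmetric $[0,1]$-valued function of i.i.d. variables $Y_1,\dots,Y_s$. If $\Pr[Y_1\in W]=w>0$ and $\mathbb E[\Phi\mid Y_1\in W]\ge\gamma>0$, then $\mathbb E\Phi\ge(\gamma^2/2)\min\{1,sw\}$.*

*Proof.* Let $Q$ count the $i$ with $Y_i\in W$. By symmetry and Cauchy–Schwarz,
$$(\gamma sw)^2\le(\mathbb E[\Phi Q])^2\le\mathbb E\Phi\cdot\mathbb EQ^2\le\mathbb E\Phi\cdot(sw+s^2w^2).\qquad\square$$

**Lemma 4.3.** *A round rejects with probability $\Omega(\varepsilon^2)$ unless both of the following hold:*
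$$\Pr_{X\sim\mathcal D}[f(X)=0,\ \mathrm{score}(X)<3/4]\le\frac\varepsilon4,\qquad\Pr_{X\sim\mathcal D^+}[\mathrm{score}(X)\ge1/4]\le\frac\varepsilon4.\tag{4.1}$$

*Proof.* If $f(X)=0$ and the score of $X$ is below $3/4$, then either $j(X)$ is not light or $p(X,j(X))<3/4$. In both cases Step 2 rejects with probability at least $1/32$. This handles failure of the first inequality.

Suppose the second inequality fails. Assign each $X$ of score at least $1/4$ to one light $j$ with $p(X,j)\ge1/4$. Let $W_j$ be the family assigned to $j$, and let $w_j=\mathcal D^+(W_j)$. Then $\sum_jw_j>\varepsilon/4$. We consider only indices with $w_j>0$.

Let $\Phi_j=\mathbb E_{J'}F(E,(j,J'))$, viewed as a function of the $s$ draws that form $E$. Claim 4.2 gives $\pi(j)\ge\min\{1,sw_j\}/32$. Since $j$ is light, $sw_j<1$.

Call $j$ *exposed* if one of the $s$ draws lies in $W_j$ and $\Phi_j\ge1/8$. Given that the first draw lies in $W_j$, the mean of $\Phi_j$ is at least $1/4$, so $j$ is exposed with probability at least $1/8$. By Claim 4.2, its unconditional probability of being exposed is at least $sw_j/128$.

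The number $B$ of exposed indices thus has mean at least $\varepsilon s/512$. Also $B\le s$, because the families $W_j$ are disjoint. Hence $B\ge\varepsilon s/1024$ with probability at least $\varepsilon/1024$.

Fix draws for which this holds. Apply Claim 4.2 to $J\mapsto F(E,J)$, with $W$ the set of exposed indices. Since $N\le s^3$,
$$\mathbb E_JF(E,J)\ge\frac1{128}\min\Big\{1,\frac{\varepsilon s^2}{1024N}\Big\}\ge\frac{2^{-17}\varepsilon}{s}.$$
One of the $s$ queries of Step 1 then causes rejection with probability $\Omega(\varepsilon)$. □

#### 4.2.2 One sample has little effect on a query

A query is determined by at most $ts$ bits once its groups are fixed, and $s$ samples contribute to it. We show that a typical sample therefore raises the likelihood of the query by a factor of at most $s\,2^{O_\varepsilon(t)}$. Put
$$\eta=\varepsilon/32,\qquad m=\big\lceil2s\,(2^{t+2}/\eta)^{2/\eta}\big\rceil.$$
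A *pool* $P=(Y_1,\dots,Y_m)$ consists of $m$ independent draws from $\mathcal D^+$. Given $P$, $J'$ and a set $X$, define two distributions on subsets of $G_{J'}$:

- $\nu$ is the law of the intersection of $G_{J'}$ with the union of $s$ pool members;
- $\mu_X$ is the law of the intersection of $G_{J'}$ with the union of $X$ and $s-1$ pool members.

In both cases the pool positions are chosen uniformly without replacement. Call $Z$ *exceptional for $X$* if $\mu_X(Z)>m\,\nu(Z)$. Let $\kappa(X)$ be the probability of this event over $P$, $J'$ and $Z\sim\mu_X$.

**Lemma 4.4.** $\mathbb E_{X\sim\mathcal D^+}\,\kappa(X)\le\eta$.

*Proof.* Write $Y_0=X$, and fix $Y_0,\dots,Y_m$ and $J'$. Let $I$ be a uniform $s$-subset of $\{0,\dots,m\}$, and let $Z=G_{J'}\cap\bigcup_{i\in I}Y_i$. The law of $Z$ is $\mu_X$ given $0\in I$, and is $\nu$ given $0\notin I$. For each possible value $z$ of $Z$, put
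$$T_z=\{i:\Pr[i\in I\mid Z=z]>1/2\}.$$
These conditional probabilities sum to $s$, so $|T_z|\le2s$. If $z$ is exceptional for $X$, then $s\mu_X(z)>(m+1-s)\nu(z)$, and Bayes' rule gives $0\in T_z$.

Now average over $J'$ and the exchangeable variables $Y_0,\dots,Y_m$. We get
$$\mathbb E\,\kappa(X)\le\Pr[0\in T_Z\mid0\in I]=\mathbb E|I\cap T_Z|/s.$$
For fixed $Y_0,\dots,Y_m$ and $J'$, there are at most $2^{ts}$ values $z$. A union bound over them gives
$$\Pr\big[|I\cap T_Z|\ge\eta s/2\big]\le2^{ts}\cdot2^s(2s/m)^{\eta s/2}\le(\eta/2)^s\le\eta/2.$$
Hence $\mathbb E|I\cap T_Z|\le\eta s$. □

#### 4.2.3 Compressing the score

**Lemma 4.5.** *There is a class $C_t\supseteq\mathrm{MCONJ}\cup\{0\}$, depending only on $n,t,\varepsilon$ and of the size stated in Theorem 4.1, with the following property. Whenever (4.1) holds, $\mathrm{dist}_{\mathcal D}(f,\varphi)\le3\varepsilon/4$ for some $\varphi\in C_t$.*

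*Proof.* We use importance sampling. A random *record* consists of a pool $P$, a tuple $J'$, a set $Z\sim\nu$, and the values $f(Z\cup W)$ for all $j\in[N]$ and $W\subseteq G_j$.

Given a record, define $e(X,j)=0$ if $Z$ is exceptional for $X$. Otherwise define
$$e(X,j)=\frac1{\nu(Z)}\Pr_{U}\Big[(X\cup U)\cap G_{J'}=Z\ \text{ and }\ f\big((X\cup U)\cap G_{(j,J')}\big)=1\Big],$$
where $U$ is the union of $s-1$ pool members at random distinct positions. When the first condition holds, the value of $f$ in the second is stored in the record. The distributions $\mu_X$ and $\nu$ are determined by $P$, $J'$ and $X$. So $e(X,j)$ can be computed from the record, $X$ and $j$ alone. It lies in $[0,m]$.

A set $z$ with $\mu_X(z)>0$ that is not exceptional has $\nu(z)>0$. So averaging over $Z\sim\nu$ cancels the denominator and loses only the exceptional values. Over a random pool, $U$ is distributed as $E'$. Therefore
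$$1-p(X,j)-\kappa(X)\le\mathbb E\,e(X,j)\le1-p(X,j).$$

By Hoeffding's inequality and a union bound over the $2^nN$ pairs $(X,j)$, there is a list of $O(m^2n)$ records whose average $\bar e(X,j)$ is within $1/8$ of this expectation for all pairs. Put $\varphi(X)=1$ iff $\bar e(X,j)>1/2$ for every light $j$.

If the score of $X$ is at least $3/4$, then $\varphi(X)=0$. If the score is below $1/4$ and $\kappa(X)\le1/8$, then $\varphi(X)=1$. By Lemma 4.4 and Markov's inequality, $\Pr_{\mathcal D^+}[\kappa(X)>1/8]\le\varepsilon/4$. Together with (4.1), this gives $\mathrm{dist}_{\mathcal D}(f,\varphi)\le3\varepsilon/4$.

The function $\varphi$ is specified by the set of light indices and the list of records. Each record takes $O(mn+n^2+n2^t)$ bits, and $m\le n2^{O_\varepsilon(t)}$. So the description has at most $n^52^{O_\varepsilon(t)}$ bits. Let $C_t$ consist of all functions with such descriptions, the monotone conjunctions, and the constant $0$. □

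#### 4.2.4 Putting the pieces together

Suppose $f$ is $\varepsilon$-far from $C_t$. Since $0\in C_t$, we have $\Pr_{\mathcal D}[f=1]\ge\varepsilon$. By Markov's inequality, the sampling budget is exceeded with probability at most $1/10$. By Lemma 4.5, (4.1) fails. By Lemma 4.3, $O(1/\varepsilon^2)$ rounds run without a budget reject with probability at least $9/10$. So the tester rejects with probability at least $4/5$, proving Theorem 4.1. □

**Remark 4.6.** The same tester nearly matches Theorem 1.1 for circuits. Take a record to be a pair $(E',J')$. Let $e(X,j)=f((X\cup E')\cap G_{(j,J')})$ if $|(X\setminus E')\cap G_{J'}|\le t/\eta$, and let $e(X,j)=0$ otherwise.

The parts of $G_{J'}$ private to each of $s$ draws are disjoint. By symmetry, $\mathbb E|(X\setminus E')\cap G_{J'}|\le t$ for $X\sim\mathcal D^+$, so Markov's inequality replaces Lemma 4.4. Each $e(\cdot,j)$ is a lookup table of size $n^{O(t/\varepsilon)}$, and $O(n)$ records suffice. Thus $\varphi$ has a circuit of size $n^{O(t/\varepsilon)}$.

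Consequently, let $\varepsilon$ be fixed and let $C$ be the class of circuits of size $\Sigma$, with $n^K\le\Sigma\le2^n$. Then $O((n\log n/\log\Sigma)^{1/3})$ calls suffice. This is within a factor $O((\log n)^{1/3})$ of the expression in Theorem 1.1.

## 5 A lower bound for linear threshold functions

**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following holds for every integer $q$ with $1\le q\le\min\{cn,\ n-\log(d/\delta^2)-8\log n\}$. There are distributions **YES** and **NO** such that:*

1. *Every function drawn from **YES** is a linear threshold function.*
2. *For each class $C$ of VC dimension at most $d$, a pair drawn from **NO** is $(1/2-\delta)$-far from $C$ with probability at least $0.99$.*

*Moreover, for any algorithm making at most $q$ draws and $q$ queries, the acceptance probabilities under **YES** and **NO** differ by at most $1/4$.*

Theorem 1.4 follows as in Section 3. Since $n\ge1/c$, we may assume that $n$ is large.

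### 5.1 The two distributions for linear threshold functions

Put
$$\sigma=2^qn^4,\qquad r=q+\lceil6\log n\rceil+3,\qquad m=n-r\ge n/2.$$
Read an input as a pair $(u,z)$. The first $m$ bits give a vector $u\in\mathcal U=\{1\}\times\{-1,1\}^m$. The last $r$ bits give, in shifted binary, an integer $z\in[-2^{r-1},2^{r-1})$. Both are affine functions of the input bits.

Each distribution begins by drawing $w\sim\mathcal N(0,\sigma^2I_{m+1})$.

- **YES.** Put $g(u,z)=1$ iff $z\le w\cdot u$. A sample is $(u,\lfloor w\cdot u\rfloor+1-y)$ for uniform $u\in\mathcal U$ and $y\in\{0,1\}$. Its label is $y$.
- **NO.** Choose a uniformly random function $\rho:\mathcal U\to\{0,1\}$. Let $f(u,z)$ be $1$, $\rho(u)$ or $0$ according as $z$ is less than, equal to or greater than $\lfloor w\cdot u\rfloor$. A sample is $(u,\lfloor w\cdot u\rfloor)$ for uniform $u$.

By Markov's inequality, $\|w\|_1\le\sigma n^2$ except with probability $1/n$. In that case all sampled values of $z$ fit in $r$ bits. Otherwise we output a fixed yes-instance. At a cost of $O(1/n)$ in probability, we may ignore this exception and let $z$ range over all integers.

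Property (1) is immediate. The bound on $q$ gives $2^m\ge2nd/\delta^2$, so property (2) follows from Lemma 2.3 after conditioning on $w$.

### 5.2 Proof of Theorem 5.1

We use the $\varepsilon$-net theorem [11, 2] in the following form. For a set system of VC dimension $v$, a sample of $O(v+\log(1/\gamma))$ independent points meets every set of probability at least $1/4$, except with probability $\gamma$. We also use the standard fact that fixed Boolean combinations of four halfspaces in $\mathbb R^q$ have VC dimension $O(q)$ (see [2, 13]).

**Lemma 5.2.** *Let $u_1,\dots,u_q$ be independent and uniform in $\mathcal U$. With probability $1-O(1/n)$, they are distinct and both of the following hold in Euclidean distance:*

1. *Each $u_i$ is at distance at least $1/q$ from the span of the others.*
2. *Each other $u\in\mathcal U$ is at distance at least $1/q$ from the span of $u_1,\dots,u_q$.*

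*Proof.* The vectors are distinct except with probability $q^22^{-m}$. Form the matrix with rows $u_i$. Its last $m$ columns are independent and uniform in $\{-1,1\}^q$. For $a\in\mathbb R^q$ let
$$R_a=\big\{\xi\in\{-1,1\}^q:\ \big||a\cdot\xi|-1\big|\ge1/q\big\}.$$
These sets have VC dimension $O(q)$. So for small $c$, except with probability $1/n$, every $R_a$ of density at least $1/4$ contains a column. Assume this holds.

Suppose that $u\in\mathcal U$ and $\|u-\sum_ia_iu_i\|_\infty<1/q$. We show that $u=u_i$ for some $i$ with $a_i\ne0$. Together with distinctness, this implies both assertions.

No column lies in $R_a$, so $R_a$ has density below $1/4$. Given $i\ne i'$, partition the cube into two-dimensional subcubes in directions $i$ and $i'$. One of them avoids $R_a$. On it, $a\cdot\xi$ takes values of the form
$$v,\qquad v+2|a_i|,\qquad v+2|a_i|+2|a_{i'}|.$$
Each is at distance less than $1/q$ from $1$ or $-1$, so two of the three differ by less than $2/q$. Hence $\min\{|a_i|,|a_{i'}|\}<1/q$.

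Thus all coefficients except a largest one, say $a_i$, have absolute value below $1/q$. It follows that $\|u-a_iu_i\|_\infty<1$, so $a_iu_i$ has the same signs as $u$. The first coordinate shows that $a_i>0$, and so $u=u_i$. □

*Proof of Theorem 5.1.* Fix a deterministic algorithm that receives $q$ samples and then makes $q$ queries. In the yes-case, write its samples as $(u_i,z_i)$, with labels $y_i$. We condition on the conclusion of Lemma 5.2, which has the same probability in both cases.

*Coupling the samples.* Let $u_1^*,\dots,u_q^*$ be the dual basis of $u_1,\dots,u_q$ within their span. The norm of $u_i^*$ is the reciprocal of the distance from $u_i$ to the span of the others, so it is at most $q$. As in [4], we shift the weight vector:
$$\Delta=\sum_i(1-y_i)u_i^*,\qquad w'=w+\Delta.$$
Then $\|\Delta\|_2\le q^2$ and $\lfloor w'\cdot u_i\rfloor=z_i$.

Build a no-function $f$ from $w'$, with $\rho(u_i)=y_i$ and with all other values of $\rho$ uniformly random. Given the $u_i$ and $y_i$, the law of $w'$ is within total variation distance $\|\Delta\|_2/\sigma\le1/n$ of $\mathcal N(0,\sigma^2I)$. So the joint law of $f$ and the samples is within $1/n$ of its law in the no-case.

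*Comparing the answers.* On a query $(u_i,z)$ the two functions agree. Both equal $1$ if $z<z_i$, equal $y_i$ if $z=z_i$, and equal $0$ if $z>z_i$. On any other query $(u,z)$, a disagreement requires
$$|w\cdot u-z|\le|\Delta\cdot u|+1\le q^2\sqrt n+1\le n^{5/2}.\tag{5.1}$$

Condition on all the $u_i$, $y_i$ and $w\cdot u_i$. This fixes the labeled samples, and hence a decision tree containing fewer than $2^q$ queries. The component of $w$ orthogonal to the $u_i$ is unaffected by the conditioning. By Lemma 5.2, for each $u\notin\{u_1,\dots,u_q\}$, the value $w\cdot u$ is Gaussian with standard deviation at least $\sigma/q$.

So (5.1) holds for a given such query with probability at most $n^{5/2}q/\sigma\le2^{-q}n^{-1/2}$. Except with probability $n^{-1/2}$, the functions agree on the entire tree. The two acceptance probabilities therefore differ by $O(n^{-1/2})\le1/4$. □

## 6 Conclusion

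Distribution-free testing of conjunctions, decision lists and linear threshold functions stays hard even when the tester need only reject functions that are almost unpredictable by a far larger class. For monotone conjunctions at constant distance, we have determined up to a constant factor how much a class of a given VC dimension can help. We have not optimized the dependence on the distance.

For decision lists the corresponding question remains open. Is there a class $C\supseteq\mathrm{DL}$ of polynomial VC dimension that has a $(\mathrm{DL},C,\varepsilon)$-tester making $\tilde O(\sqrt n)$ calls?
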